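# One clustering for the whole central path: sharp bounds for clustering-based preconditioners

Claude

*Autonomous unpublished manuscript*

**Abstract** The preconditioner of Cao, Laird and Zavala for two-stage stochastic programs reclusters the scenarios at every interior-point iteration. We ask how many clusters are needed if the clustering is held fixed. Consider a strictly feasible convex quadratic program with full-row-rank constraint blocks, $n$ variables and $d$ first-stage degrees of freedom, and let $k=d/\epsilon^2$. We prove that a single clustering with $O(k+\sqrt{kn}\,L)$ clusters has spectral accuracy $\epsilon$ throughout the narrow neighborhood of the central path while the barrier parameter falls by a factor $e^L$. With $R$ successive clusterings, the second term is divided by $R$. These bounds are optimal up to absolute constants, already for linear programs with simple recourse, when $d^{-1/2}\le\epsilon\le1/17$, $L\ge10$ and $n\ge3600kL^2$. In contrast, a clustering that must serve a wide neighborhood, or every first-stage cost, may be unable to merge even two scenarios. The upper bounds are existence results, since their construction uses the path.

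**Keywords** Preconditioning · Interior-point · Stochastic · Clustering · Spectral sparsification

## 1 Preliminaries

Our object of study is the convex two-stage program

$$
\begin{aligned}
\min\quad&\sum_{s=0}^S\Big(\tfrac12x_s^TQ_sx_s+g_s^Tx_s\Big)\\
\text{s.t.}\quad&W_0x_0=b_0,\qquad T_sx_0+W_sx_s=b_s\ \ (s\in\mathcal S),\qquad x\ge0,
\end{aligned}\tag{1}
$$

where $\mathcal S=\{1,\dots,S\}$ and the scenario probabilities are absorbed into the costs. We assume throughout that $Q_s\succeq0$ and that $W_s\in\mathbb R^{m_s\times n_s}$ has full row rank for $s=0,\dots,S$. We set

$$n:=\sum_{s=0}^Sn_s,\qquad d:=n_0-m_0\ge1 .$$

Let $y$ and $\nu$ be the multipliers of the equations and of the bounds. Products, quotients and logarithms of vectors are taken entrywise. An iterate with $x,\nu>0$ enters the KKT matrix only through the *features* $\gamma=\nu/x$, which we measure on the logarithmic scale $\ell:=\ln\gamma\in\mathbb R^n$. With $H_s:=Q_s+\operatorname{diag}(\gamma_s)$, the KKT matrix $K$ is the arrowhead matrix with diagonal blocks $K_1,\dots,K_S,K_0$ and border blocks $B_s$, where

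$$K_s=\begin{bmatrix}H_s&W_s^T\\W_s&0\end{bmatrix},\qquad B_s=\begin{bmatrix}0&0\\T_s&0\end{bmatrix}.$$

A point is *strictly feasible* if it satisfies the primal and dual equations and $x,\nu>0$. If such a point exists, then every positive vector $\pi\in\mathbb R^n$ determines a unique strictly feasible point with $x\nu=\pi$ (see, e.g., [13]). This point is smooth in $\pi$ by the implicit function theorem. The *central path* corresponds to $\pi=\mu\mathbf 1$, and its *narrow neighborhood* is

$$\mathcal N(\mu):=\{\text{strictly feasible points with }\|x\nu-\mu\mathbf1\|\le\mu/2\}.$$

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, $\oplus$ for the direct sum, and $A^{\dagger/2}$ for the pseudoinverse of $A^{1/2}$.

## 2 Clustering setting

We first place our question among earlier results and then reduce it to a matrix inequality.

### 2.1 Related work and contributions

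Cao, Laird and Zavala [4] precondition $K$ by keeping one representative of each cluster of scenarios, weighted by the size of the cluster. Earlier methods sample or discard scenarios or constraints [5, 18, 20]. A central argument of [4] is that clusters should be formed inside the solver and should change with the iterate. That work does not quantify the benefit of changing them. We therefore ask: *how large must a clustering be if it is never changed, and how much does each reclustering save?*

At a single iterate, this is a question of spectral sparsification. With real weights, $k=d/\epsilon^2$ scenarios suffice up to a constant [1, 7], and this order is necessary for $\epsilon\gtrsim d^{-1/2}$ [1, 19]. Applying [7] to a direct sum over a net of the central path gives one set of $O(k+k\sqrt n\,L/\epsilon)$ scenarios.

The closest work along a path is the inverse maintenance of Lee and Sidford [14], continued in [15, 21]. These randomized methods update a sparsifier as the iterate moves. Their weights change over time and their bounds contain polylogarithmic factors. We know of no earlier sharp bound for one weight vector that must serve the entire path.

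Our contributions are as follows.

- For any curve of length $\Lambda$ in the space of logarithmic features, one clustering with $O(k+\sqrt k\,\Lambda)$ clusters is accurate at all points within distance one of the curve (Theorem 1). There are no logarithmic factors, and the weights are the cluster sizes required by [4].
- Along the central path this gives $O(k+\sqrt{kn}\,L/R)$ clusters for $R$ successive clusterings (Theorem 2). For $R=1$, the path term is smaller than that of the net argument by a factor $\sqrt k/\epsilon$.
- This trade-off is optimal in $d,\epsilon,n,L,R$ simultaneously, in the range stated in the abstract (Theorem 3).
- Compression can be impossible for a wide neighborhood, or when the first-stage cost is unknown, even with $d=4$ (Theorem 4).

Several tools are borrowed. The observation that few coordinates move far along a short arc goes back to Karmarkar [11], and we use it as in [14]. Sparsification controlled by a trace instead of a dimension appears in [6, 9]. Iterating the Kadison–Singer theorem [16] is due to Nitzan, Olevskii and Ulanovskii [17], and we use its higher-rank selector form [2] (see also [3]). Steering a central path with repeated constraints is an idea of [8]. The new steps are a common factorization of the scenario matrices along an arc (Lemma 3) and the constructions of Sect. 4.

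### 2.2 Fixed clusterings

Give each representative the size of its cluster as weight, and give all other scenarios weight zero. This produces a vector

$$\omega\in\mathbb Z_{\ge0}^S,\qquad\sum_{s\in\mathcal S}\omega_s=S .$$

Every such vector comes from a partition: attach $\omega_s-1$ scenarios of weight zero to each $s$ with $\omega_s>0$. The preconditioner depends on the partition only through $\omega$. We therefore call $\omega$ a *clustering* and let $C(\omega)$ be its number of nonzero entries.

Holding a clustering fixed means holding $\omega$ fixed. The blocks of the representatives are still evaluated at the current iterate.

The full and compressed Schur complements are

$$Z=K_0-\sum_sB_s^TK_s^{-1}B_s,\qquad\bar Z=K_0-\sum_s\omega_sB_s^TK_s^{-1}B_s .$$

By [4, Eq. (27)], the preconditioner is the matrix $\bar K$ obtained by adding $\bar Z-Z$ to the last diagonal block of $K$. Let the columns of $F$ be a basis of $\ker W_0$, with $F=I$ if $m_0=0$. Define the $d\times d$ matrices

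$$G_s(\ell):=F^TT_s^T(W_sH_s^{-1}W_s^T)^{-1}T_sF,\qquad s\in\mathcal S,$$

$$G:=F^TH_0F+\sum_sG_s,\qquad G_\omega:=F^TH_0F+\sum_s\omega_sG_s .$$

We call $\omega$ *$\epsilon$-accurate* at an iterate if

$$(1-\epsilon)G\preceq G_\omega\preceq(1+\epsilon)G.\tag{2}$$

## 3 Properties of fixed clusterings

The first lemma connects (2) with the preconditioned matrix. Its first part is the standard analysis of constraint preconditioners [12].

**Lemma 1** *The matrices $\bar K^{-1}K$ and $G_\omega^{-1}G$ have the same nonunit eigenvalues. Moreover, if $a=\|\ell_s-\ell'_s\|_\infty$, then*

$$e^{-a}G_s(\ell)\preceq G_s(\ell')\preceq e^aG_s(\ell).\tag{3}$$

*Proof* Let $\lambda\ne1$. Eliminating the scenario blocks shows that $K-\lambda\bar K$ is singular exactly when $Z-\lambda\bar Z$ is. The off-diagonal blocks of the latter are $(1-\lambda)W_0$ and its transpose. The lower right block of $K_s^{-1}$ is $-(W_sH_s^{-1}W_s^T)^{-1}$, so the restriction of the upper left block of $Z-\lambda\bar Z$ to $\ker W_0$ is $G-\lambda G_\omega$. Since $W_0$ has full row rank, the first claim follows.

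For the second claim, $Q_s\succeq0$ gives $e^{-a}H_s(\ell)\preceq H_s(\ell')\preceq e^aH_s(\ell)$. The map $H\mapsto(W_sH^{-1}W_s^T)^{-1}$ is monotone and homogeneous of degree one. □

For $\epsilon<1$, condition (2) thus says that the spectrum of $\bar K^{-1}K$ lies in $[1/(1+\epsilon),1/(1-\epsilon)]$. By (3), the range of $G_s(\ell)$ does not depend on $\ell$.

We will use the following form of the Kadison–Singer theorem.

**Selector theorem** [2, Theorem 1.5] *Let $M_1,M_1',\dots,M_p,M_p'\succeq0$ have sum at most $I$ and traces at most $\delta\le1$. There are signs $\sigma_i\in\{\pm1\}$ such that*

$$\Big\|\sum_i\sigma_i(M_i-M_i')\Big\|\le4\sqrt\delta+2\delta\le6\sqrt\delta .$$

The next lemma iterates this theorem while keeping the weights integral and their sum constant.

**Lemma 2** *Let $\tau\ge1$ and $0<\eta\le1$. Let $P_s\succeq0$, $s\in\mathcal I$, be finitely many matrices with $\sum_sP_s\preceq I$ and $\sum_s\operatorname{tr}P_s\le\tau$. There are nonnegative integers $\omega_s$ with sum $|\mathcal I|$, at most $768^2\tau/\eta^2$ of them nonzero, such that*

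$$\Big\|\sum_s(\omega_s-1)P_s\Big\|\le\eta,\qquad|\omega_s-1|\operatorname{tr}P_s\le\eta^2\quad\text{for all }s.\tag{4}$$

*Proof* Put $\tilde P_s=P_s\oplus(\operatorname{tr}P_s/\tau)$ and $m_*=768^2\tau/\eta^2$. Then $\sum_s\tilde P_s\preceq I$ and $\operatorname{tr}\tilde P_s\le2\operatorname{tr}P_s$. Starting from $\omega=\mathbf1$, we maintain the invariant

$$\Big\|\sum_s(\omega_s-1)\tilde P_s\Big\|\le\eta .$$

It implies $\sum_s\omega_s\tilde P_s\preceq2I$ and $\sum_s\omega_s\operatorname{tr}P_s\le2\tau$.

Suppose that $m>m_*$ weights are nonzero. At least half of the corresponding indices satisfy $\omega_s\operatorname{tr}P_s\le4\tau/m$. From these indices, form $\lfloor m/4\rfloor$ disjoint pairs $(s,s')$ with $\omega_s\le\omega_{s'}$. Apply the selector theorem to the pairs

$$M=\tfrac12\omega_s\tilde P_s,\qquad M'=\tfrac12\omega_s\tilde P_{s'},$$

with $\delta=4\tau/m$. After reversing all signs if necessary, at least half of them equal $-1$. In a pair with sign $\sigma$, make the update

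$$(\omega_s,\omega_{s'})\leftarrow(\omega_s+\sigma\omega_s,\ \omega_{s'}-\sigma\omega_s).$$

The weights remain nonnegative integers with the same sum. The matrix $\sum_s\omega_s\tilde P_s$ changes by at most $24\sqrt{\tau/m}$ in norm, and the support shrinks by at least $\frac12\lfloor m/4\rfloor\ge m/16$.

Repeat until $m\le m_*$. The error accumulated over any initial sequence of rounds is at most

$$24\sqrt{\tau/m_*}\sum_{i\ge0}(15/16)^{i/2}\le768\sqrt{\tau/m_*}=\eta,$$

so the invariant persists.

Finally, suppose that $\omega_s\ne1$ at termination, and let $\omega_s^-\ge1$ be its value before its last update. Then $0\le\omega_s\le2\omega_s^-$. Hence $|\omega_s-1|\operatorname{tr}P_s\le2\omega_s^-\operatorname{tr}P_s\le8\tau/m_*\le\eta^2$. □

The main step comes next. It shows that a whole arc of length $\sqrt k$ imposes a constraint of trace $O(d)$, the same order as a single iterate.

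**Lemma 3** *Let $k\ge d$, and let $\ell:[0,h]\to\mathbb R^n$ be piecewise smooth with $\|\dot\ell\|\le1$ and $h\le\sqrt k$. There are a set $\mathcal L\subseteq\mathcal S$ with $|\mathcal S\setminus\mathcal L|\le2k$ and matrices $P_s\succeq0$, $s\in\mathcal L$, with*

$$\sum_{s\in\mathcal L}P_s\preceq I,\qquad\sum_{s\in\mathcal L}\operatorname{tr}P_s\le17d,$$

*that have the following property. If a clustering equals one outside $\mathcal L$ and satisfies (4) on $\mathcal L$ with $\eta\le1/9$, then it is $260\eta$-accurate at every point within distance one of the arc.*

*Proof* **Choice of $\mathcal L$.** Let $\delta_s(t)=\|\dot\ell_s(t)\|_\infty$, so that $\sum_s\delta_s^2\le1$. Call $s$ *slow* if $\int_0^h\delta_s\,dt\le1$. By the Cauchy–Schwarz inequality,

$$\sum_s\Big(\int_0^h\delta_s\,dt\Big)^2\le h^2\le k,$$

so at most $k$ scenarios are not slow. Set $\hat G=\sum_{s\text{ slow}}G_s(\ell(0))$. For slow $s$, the range of $G_s$ lies in that of $\hat G$, and we define

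$$A_s(t)=\hat G^{\dagger/2}G_s(\ell(t))\hat G^{\dagger/2},\qquad A_s=A_s(0).$$

Then $\sum A_s\preceq I$ and $\sum\operatorname{tr}A_s\le d$. Let $\mathcal L$ consist of the slow scenarios with $\operatorname{tr}A_s\le d/k$. This excludes at most $k$ further scenarios.

**Common factorization.** For $s\in\mathcal L$, put $D_s(t)=A_s^{\dagger/2}A_s(t)A_s^{\dagger/2}$. By (3), we have $0\preceq D_s\preceq eI$ and $\pm\dot D_s\preceq\delta_sD_s$. Let $V(t)$ stack the blocks $D_s(t)A_s^{1/2}$, and let $\Pi_s$ be the coordinate projection onto block $s$. Then

$$A_s(t)=V(0)^T\Pi_sV(t),\qquad\|V(t)\|\le e,\qquad\|V(0)\|_F^2\le d,$$

and

$$\|\dot V(t)\|_F^2\le e^2\sum_{s\in\mathcal L}\delta_s^2\operatorname{tr}A_s\le e^2d/k .$$

Define

$$\Gamma_0=2V(0)V(0)^T+2h\int_0^h\dot V\dot V^T\,dt,\qquad\Gamma=\Gamma_0(I+\Gamma_0)^{-1}.$$

We have $\Gamma\preceq I$ and $\operatorname{tr}\Gamma\le\operatorname{tr}\Gamma_0\le2(1+e^2)d\le17d$.

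Writing $V(t)=V(0)+\int_0^t\dot V$ and using Cauchy–Schwarz gives $V(t)V(t)^T\preceq\Gamma_0$ for every $t$. The function $u\mapsto u/(1+u)$ is operator monotone, so at every $t$

$$\Gamma\succeq VV^T(I+VV^T)^{-1}\succeq\frac{VV^T}{1+e^2}\succeq\frac{VV^T}9 .$$

Hence $V(t)=\Gamma^{1/2}Y(t)$ with $\|Y(t)\|\le3$. The matrices $P_s:=\Gamma^{1/2}\Pi_s\Gamma^{1/2}$ sum to $\Gamma$, do not depend on $t$, and satisfy

$$A_s(t)=Y(0)^TP_sY(t).$$

Consequently, (4) implies

$$\Big\|\sum_{s\in\mathcal L}(\omega_s-1)A_s(t)\Big\|\le9\eta,\qquad|\omega_s-1|\operatorname{tr}A_s\le9\eta^2.\tag{5}$$

**Points near the arc.** Let $\|\ell'-\ell(t)\|\le1$. Put $a_s=\|\ell'_s-\ell_s(t)\|_\infty$ and $A_s'=\hat G^{\dagger/2}G_s(\ell')\hat G^{\dagger/2}$. Fix a unit vector $v$ and write $\phi_s=v^TA_sv$. By (3),

$$|v^T(A_s'-A_s(t))v|\le(e^{a_s}-1)\,e\,\phi_s\le5a_s\phi_s .$$

By (5), we have $|\omega_s-1|\phi_s\le9\eta^2$ and

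$$\sum_{s\in\mathcal L}|\omega_s-1|\phi_s\le\sum_{s\in\mathcal L}(\omega_s-1)\phi_s+2\sum_{s\in\mathcal L}\phi_s\le9\eta+2\le3 .$$

Since $\sum_sa_s^2\le1$, Cauchy–Schwarz gives $\sum_s5a_s|\omega_s-1|\phi_s\le5\sqrt{27}\,\eta\le26\eta$. Adding the first bound in (5), we obtain $\pm(G_\omega-G)\preceq35\eta\hat G$ at $\ell'$.

Finally, every slow scenario has $\|\ell_s'-\ell_s(0)\|_\infty\le2$, so $\hat G\preceq e^2G(\ell')$. The claim follows from $35e^2<260$. □

**Theorem 1** *There is an absolute constant $c_1$ with the following property. Let $0<\epsilon<1$ and $k=d/\epsilon^2$. For every piecewise smooth curve of length $\Lambda$ in the space of logarithmic features, there is a clustering with*

$$C(\omega)\le c_1\big(k+\sqrt k\,\Lambda\big)$$

*that is $\epsilon$-accurate at every point within distance one of the curve.*

*Proof* Divide the curve into $p\le1+\Lambda/\sqrt k$ arcs of length at most $\sqrt k$. Lemma 3 supplies $\mathcal L^{(j)}$ and $P_s^{(j)}$ for arc $j$. Let $\mathcal I=\bigcap_j\mathcal L^{(j)}$, and give weight one to the at most $2pk$ scenarios outside $\mathcal I$.

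Apply Lemma 2 to the matrices $P_s^{(1)}\oplus\dots\oplus P_s^{(p)}$, $s\in\mathcal I$, with $\tau=17pd$ and $\eta=\epsilon/260$. The result is a clustering with $O(pk)$ clusters. It satisfies (4) in each diagonal block, so Lemma 3 applies on every arc. □

Theorem 1 does not require feasibility. In particular, it applies to the polygon through the logarithmic features of the iterates of any interior-point run. For the central path, the length is bounded by a standard calculation.

**Theorem 2** *Assume that (1) has a strictly feasible point. Let $0<\epsilon<1$, $k=d/\epsilon^2$ and $L=\ln(\mu_+/\mu_-)$. Divide $[\mu_-,\mu_+]$ into $R$ intervals of equal logarithmic length. For each interval there is a clustering with*

$$C(\omega)\le c_1\Big(k+\frac{\sqrt{kn}\,L}R\Big)$$

*that is $\epsilon$-accurate throughout $\mathcal N(\mu)$ for every $\mu$ in that interval.*

*Proof* Consider a smooth curve of strictly feasible points with products $\pi=x\nu$. Put $u=\dot x/x$ and $v=\dot\nu/\nu$, so that $u+v=\dot\pi/\pi$ and $v-u=\dot\ell$. Differentiating the feasibility equations gives

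$$\sum_i\pi_iu_iv_i=\dot x^T\dot\nu=\sum_{s=0}^S\dot x_s^TQ_s\dot x_s\ge0 .$$

Therefore $\sum_i\pi_i\dot\ell_i^2\le\sum_i\dot\pi_i^2/\pi_i$, and so $\|\dot\ell\|\le\|\dot\pi\|/\min_i\pi_i$.

For $\pi=\mu\mathbf1$, this shows that each of the $R$ pieces of the path has length at most $\sqrt n\,L/R$. For the segment from $\mu\mathbf1$ to the products of a point of $\mathcal N(\mu)$, it shows that this point is within distance one of the path. Now apply Theorem 1. □

Suppose that $n=O(S)$, as happens for scenarios of bounded size. Clustering anew at each iterate then retains a fraction $O(k/S)$ of the scenarios, while a fixed clustering retains a fraction $O(k/S+L\sqrt{k/S})$. Thus $O(1+L\sqrt{n/k})$ clusterings already attain the single-iterate size $O(k)$. A short-step method takes on the order of $L\sqrt n$ iterations over the same range.

## 4 Worst-case problems

We now show that Theorem 2 cannot be improved and that its neighborhood cannot be replaced by a wide one. The arguments use only the nonnegativity of the weights, so they also cover sampling and reweighting schemes.

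### 4.1 Simple recourse problems

**Theorem 3** *There is an absolute constant $c_2>0$ with the following property. Let*

$$d\ge2,\qquad0<\epsilon\le\tfrac1{17},\qquad L\ge10,\qquad\bar k=\min\{d/\epsilon^2,d^2\},\qquad n\ge3600\,\bar kL^2 .$$

*There is a linear program (1) with at most $d$ first-stage variables, at most $n$ variables in total, and $W_s=[-1\ \ 1]$ for all $s\in\mathcal S$, together with an interval $[\mu_-,\mu_+]$ of logarithmic length at most $L$, for which the following holds. Divide the interval into any $R$ subintervals, and assign to each a clustering that is $\epsilon$-accurate on the corresponding part of the central path. Then one of these clusterings has*

$$C(\omega)\ge c_2\Big(\bar k+\frac{\sqrt{\bar kn}\,L}R\Big).$$

For $\epsilon\ge d^{-1/2}$ we have $\bar k=k$, and the bound matches Theorem 2. For fixed $\epsilon\le1/17$, it matches for every $d\ge2$, with a constant that depends on $\epsilon$.

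In the construction, the central path crosses many kinks of the recourse function. Each kink produces a narrow peak of curvature that the other scenarios cannot imitate.

We may assume that $d$ is even, at the cost of a constant factor. Take a simple $q$-regular bipartite graph on $d$ vertices, with

$$q=\min\{d/2,\lfloor1/(288\epsilon^2)\rfloor\}\ge1 .$$

Its number of edges $E=dq/2$ satisfies $\bar k/1152\le E\le\bar k/4$. For an edge $\alpha$, let $t_\alpha\in\mathbb R^d$ equal $1/2$ at the two endpoints and zero elsewhere. Set

$$\chi=300,\qquad b=\Big\lfloor\frac n{4E}\Big\rfloor,\qquad\Delta=\frac\chi{\sqrt b},\qquad J=\Big\lfloor\frac L{4\Delta}\Big\rfloor .$$

The hypotheses give $\Delta\le1/2$ and $5\le J\le b/4$. Define

$$\xi_j=e^{-j\Delta},\qquad\beta_j=\xi_j-\xi_{j+1}\quad(j\ge1),$$

$$\mu_+=\frac{16}b,\qquad\mu_-=\frac{\xi_{J+1}^2}{2b},\qquad\beta_0=\frac{\mu_+}{\xi_{J+1}} .$$

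Then $\ln(\mu_+/\mu_-)=\ln32+2(J+1)\Delta\le L$.

The first stage has $x_0\in\mathbb R^d_{\ge0}$, no equations, and cost $g_0=\frac12q\,\xi_{J+1}\mathbf1$. Every scenario has two variables $u,w\ge0$. Each edge $\alpha$ carries

- one *kink scenario* $(j,\alpha)$ for each $j=1,\dots,J$, with constraint $t_\alpha^Tx_0-u+w=\xi_j$ and cost $2\beta_ju$;
- $b$ *plain scenarios*, with constraint $t_\alpha^Tx_0-u+w=0$ and cost $2\beta_0w$.

The number of variables is $d+2E(b+J)\le n$.

Consider a scenario with right-hand side $\xi$ and cost parameter $\beta$, at the first-stage point $x_0=\theta\mathbf1$. Put

$$\zeta=\theta-\xi,\qquad a=\mu/\beta,\qquad\rho=\sqrt{a^2+\zeta^2}.$$

Its centrality conditions are $u-w=\zeta$ and $\mu/u+\mu/w=2\beta$. Solving them gives

$$u=\frac{a+\rho+\zeta}2,\qquad w=\frac{a+\rho-\zeta}2,\qquad G_s=\mu h_st_\alpha t_\alpha^T,\qquad h_s=\frac1{u^2+w^2}=\frac1{\rho(\rho+a)} .\tag{6}$$

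The equality multiplier is $\mu/w$ for a kink scenario and $-\mu/u$ for a plain one.

**Lemma 4** *The central path has $x_0=\theta(\mu)\mathbf1$. There are parameters*

$$\mu_+>\mu_1>\mu_1'>\mu_2>\dots>\mu_J>\mu_J'>\mu_-$$

*with $\theta(\mu_j)=\xi_j$, $\theta(\mu_j')=\xi_je^{-\Delta/2}$ and $\mu_j\le16\xi_j^2/b$.*

*Proof* Write $w_j$ for the value of $w$ at kink $j$, and $u_0$ for the value of $u$ in a plain scenario. Since the graph is regular, the first-stage centrality conditions at $\theta\mathbf1$ reduce to

$$\Psi(\theta,\mu):=\xi_{J+1}+\sum_{j=1}^J\frac\mu{w_j}-\frac{b\mu}{u_0}-\frac{2\mu}{q\theta}=0 .$$

The function $\Psi(\cdot,\mu)$ is negative near zero and positive near infinity, and each of its zeros gives a central point. It therefore has exactly one zero $\theta(\mu)$, which is continuous in $\mu$.

Let $\xi_{J+1}\le\theta\le1$ and $\mu\le\mu_+$. By (6) and the choice of $\beta_0$, we have $\theta\le u_0\le2\theta$. Also by (6):

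- $\mu/w_j<2\beta_j$ for every $j$;
- $\mu/w_j\ge\beta_j$ if $\xi_j\le\theta$;
- $\mu/w_j\le\mu/\theta$ if $\xi_j>2\theta$.

The sums of the $\beta_j$ telescope. Using $e^{-\Delta}>0.6$, $b\ge10$ and $J\le b/4$, we obtain

$$0.6\,\theta-\frac{1.2\,b\mu}\theta<\Psi(\theta,\mu)<4\theta-\frac{b\mu}{4\theta}.\tag{7}$$

It follows that $\theta(\mu_+)>1$ and $\theta(\mu_-)<\xi_{J+1}$. Let $\mu_j$ and $\mu_j'$ be the first parameters at which $\theta(\mu)$ takes the stated values as $\mu$ decreases from $\mu_+$. They are ordered as claimed, and the upper estimate in (7) gives $\mu_j\le16\xi_j^2/b$. □

Let $f$ be the sum of $h_s$ over the scenarios on one edge. It is the same for every edge. Let $f_\alpha$ be the sum of $\omega_sh_s$ over the scenarios on edge $\alpha$. On the central path,

$$G=\mu\Big(\theta^{-2}I+f\sum_\alpha t_\alpha t_\alpha^T\Big),\qquad G_\omega=\mu\Big(\theta^{-2}I+\sum_\alpha f_\alpha t_\alpha t_\alpha^T\Big).$$

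At the parameters of Lemma 4, a plain scenario has $a\le\theta$, so $f\ge b/(4\theta^2)\ge2/\theta^2$. Since $\|\sum_\alpha t_\alpha t_\alpha^T\|=q/2$, we get $\|G\|\le\mu qf$.

If $\omega$ is $\epsilon$-accurate at such a parameter, then $\|G_\omega-G\|_F^2\le d\,\epsilon^2\|G\|^2$. Each edge contributes two off-diagonal entries $\mu(f_\alpha-f)/4$ to $G_\omega-G$. Hence

$$\sum_\alpha(f_\alpha-f)^2\le16\epsilon^2qE\,f^2.\tag{8}$$

**Lemma 5** *If $\omega$ is $\epsilon$-accurate at both $\mu_j$ and $\mu_j'$, then at least $E/2$ of the kink scenarios $(j,\alpha)$ have positive weight.*

*Proof* Primes denote values at $\mu'_j$, and unprimed quantities are taken at $\mu_j$.

At $\mu_j$, kink $j$ has $\zeta=0$. Since $\beta_j\ge\xi_j\Delta/2$, it also has $a\le32\xi_j/(\chi\sqrt b)$. Therefore

$$f\ge\frac1{2a^2}\ge\frac{\chi^2b}{2048\,\xi_j^2}.$$

At $\mu_j'$, the kinks lie at the points $\theta'e^t$ for distinct $t\in\Delta(\mathbb Z+\frac12)$. We use $h_s\le\zeta^{-2}$, the inequality $(e^t-1)^{-2}\le4+4t^{-2}$, and $\sum_{i\in\mathbb Z}(i+\frac12)^{-2}=\pi^2$. These give

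$$f'\le\frac{b+4J+4\pi^2\Delta^{-2}}{\theta'^2}\le\frac{3b}{\theta'^2}\le\frac{5b}{\xi_j^2}.$$

Thus

$$f/f'\ge\chi^2/10240>8.\tag{9}$$

Every scenario other than a $j$th kink has $|\zeta|\ge|\theta-\theta'|$, and hence $|\zeta'|\le2|\zeta|$. It also has $a'\le a$. Therefore $\rho'\le2\rho$ and $h_s\le4h_s'$.

If $(j,\alpha)$ has weight zero, it follows that $f_\alpha\le4f_\alpha'$. By (9),

$$|f_\alpha-f|+4|f_\alpha'-f'|\ge f-4f'\ge f/2 .$$

Suppose that this happens for $E_0$ edges. Taking Euclidean norms over these edges and applying (8) at both parameters gives

$$\tfrac12\sqrt{E_0}\,f\le4\epsilon\sqrt{qE}\,(f+4f')\le6\epsilon\sqrt{qE}\,f .$$

Hence $E_0\le144\epsilon^2qE\le E/2$. □

*Proof of Theorem 3* An edge with no representative has $f_\alpha=0$. By (8), the clustering used at $\mu_1$ therefore has at least $E/2$ clusters.

The intervals $[\mu_j',\mu_j]$ are disjoint, so at least $J-R+1$ of them lie inside single subintervals of the division. If $J\ge2R$, one subinterval contains at least $J/(2R)$ of them. By Lemma 5, its clustering has at least $EJ/(4R)$ clusters. If $J<2R$, then $EJ/(4R)<E/2$.

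In both cases, some clustering has at least $\max\{E/2,\,EJ/(4R)\}$ clusters. Finally, $E\ge\bar k/1152$ and $J\ge L\sqrt b/(8\chi)$ give $EJ=\Omega(\sqrt{\bar kn}\,L)$. □

The lower bound persists in two further settings.

*Common matrices.* Suppose also that $n\ge\bar k^3L^2$, so that $b\ge EJ$. Regroup the constraints into $b+J$ scenarios, each with one row for every edge and at most one kink row. The linear program and its central path are unchanged, and all scenarios now share $Q_s$, $W_s$ and $T_s$. This is the special data case of [4]. Lemma 5 still applies, so $\Omega(\sqrt{\bar kn}\,L/R)$ clusters are needed whenever $R\le J/2$.

*Coarse accuracy.* Suppose that we only require

$$\kappa^{-1}G\preceq G_\omega\preceq\kappa G\tag{10}$$

for some $\kappa\ge1$. Take $q=1$, $\chi=300\kappa$ and $n\ge7200\,d\kappa^2L^2$. If a kink scenario $(j,\alpha)$ has weight zero, testing (10) on $2t_\alpha$ at $\mu_j$ and $\mu_j'$ gives

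$$f/\kappa\le2\theta^{-2}+f_\alpha\le4(2\theta'^{-2}+f_\alpha')\le8\kappa f' .$$

This contradicts $f/f'\ge\chi^2/10240$. A single clustering therefore needs $\Omega(\sqrt{dn}\,L/\kappa)$ clusters.

### 4.2 Wide neighborhoods and scenario data

Cao, Laird and Zavala state without proof that clustering on data alone cannot give spectral guarantees. Theorem 2 shows that an a priori clustering exists if it may depend on the whole problem. Part (b) of the next theorem confirms their statement when only the scenario data are available.

**Theorem 4** *For every integer $m\ge2$ there are linear scenario data with $S=m^3$, four first-stage variables and scenarios of bounded size that have the following properties. Let $1\le\kappa<S^{1/3}/150$.*

*(a) For a suitable first-stage cost, every clustering that satisfies (10) at all strictly feasible points with $\frac12\mathbf1\le x\nu\le2\cdot\mathbf1$ has $C(\omega)=S$.*

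*(b) Every clustering that satisfies (10) at the central point $\mu=1$, for all first-stage costs for which this point exists, has $C(\omega)=S$.*

*Proof* Write the first-stage vector as $(\hat x,x_4)\in\mathbb R^3\times\mathbb R$, and impose no first-stage equations. Index the scenarios by $z\in\{0,\frac1m,\dots,\frac{m-1}m\}^3$. Scenario $z$ has zero cost and $W_z=-I$. Its variables are

$$\sigma_z=x_4-1-\tfrac12z^T(\hat x-\mathbf1)+\tfrac14\|z\|^2$$

and 420 copies of each of the four first-stage coordinates. Including the first stage, each coordinate thus occurs $N=420S+1$ times as a variable.

Fix a scenario $z_*$. For $t\in\{m^{-3},m^{-2}\}$, consider the point

$$\hat x=\mathbf1+z_*,\qquad x_4=1+\tfrac14\|z_*\|^2+t .$$

It lies in $[1,2]^4$ and has $\sigma_z=t+\frac14\|z-z_*\|^2$. At most $26i^2$ grid points are at $\ell_\infty$ distance $i/m$ from $z_*$. Hence

$$\sum_z\sigma_z^{-1}\le m^3+4m^2\cdot26m\le N/4 .$$

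Give the variable $\sigma_z$ the multiplier $1/\sigma_z$. For (a), take $g_0=\frac34N\mathbf1$. The entries of $\nabla\sigma_z$ are at most one in absolute value. Dual feasibility is therefore achieved by giving the $N$ occurrences of each coordinate a common multiplier in $[\frac12,1]$. All complementarity products then lie in $[\frac12,2]$. For (b), give each variable the reciprocal of its value as multiplier, and define $g_0$ by dual feasibility. The point is then central with $\mu=1$.

In both cases,

$$(G_\omega)_{44}=\sum_z\omega_z\sigma_z^{-2}+\Big(1+420\sum_z\omega_z\Big)\bar\gamma\qquad\text{for some }\bar\gamma\in[\tfrac14,1].$$

At $t=m^{-3}$ we have $G_{44}\ge m^6$. At $t=m^{-2}$ we have

$$G_{44}\le m^4+16m^4\sum_{i\ge1}\frac{26}{i^2}+N\le900m^4 .$$

For $z\ne z_*$, the value of $\sigma_z$ at the second point is at most five times its value at the first. If $\omega_{z_*}=0$, then $(G_\omega)_{44}$ at the first point is therefore at most 25 times its value at the second. Condition (10) would give

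$$m^6/\kappa\le25\cdot900\,\kappa m^4,$$

that is, $\kappa\ge m/150$. Hence every scenario has positive weight. □

In this example, Theorem 1 shows that a bounded number of clusters gives any fixed accuracy at each individual iterate. The entire difficulty comes from holding the clustering fixed.

## 5 Conclusions and future work

In the parameter range of Theorem 3, the worst-case size of $R$ successive clusterings along the central path is

$$\Theta\Big(\frac d{\epsilon^2}+\frac{\sqrt{dn}}{\epsilon R}\ln\frac{\mu_+}{\mu_-}\Big).$$

For fixed $d$, $\epsilon$ and $L$, and scenarios of bounded size, this yields three regimes. A clustering adapted to the iterate needs $O(1)$ clusters. A clustering fixed along the central path needs order $\sqrt S$ in the worst case. A clustering fixed over a wide neighborhood, or chosen from the scenario data alone, can need all $S$ once $d\ge4$.

These are structural bounds, and they do not by themselves give a faster solver. The constant $c_1$ is very large, and the construction requires the path in advance, although polynomial-time algorithms for Kadison–Singer signings are now available [10]. The bounds are informative only when $S$ is much larger than $d$, so they do not explain the market-clearing experiments of [4]. It remains open whether a comparable clustering can be found at less cost than solving the problem, and what the optimal size is when $\epsilon\ll d^{-1/2}$.
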